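# Exact Linear and Self-Dual Models for the Monotone LCP

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that a monotone linear complementarity problem $LCP(M,q)$ of order $n$, with arbitrary real data, can be written as a single linear program of size polynomial in $n$. For each $n$ we construct one system of linear inequalities whose coefficients are $0$, $\pm1$ and, up to sign, entries of $M$ and $q$. It projects exactly onto the solution set when the LCP is feasible, and onto the set of normalized infeasibility certificates otherwise. This gives a one-phase, skew-symmetric, homogeneous model with no "big-M" number, in which every maximal solution is conclusive. For positive definite $M$ we also prove that there is a linear program of size polynomial in $n$ alone, with real coefficients depending on $M$, which has $q$ only on its right-hand side and solves the LCP for every $q$. The polynomials have high degree.

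**Key words:** Linear complementarity problem, homogeneous and self-dual model, linear programming formulation, convex quadratic programming.

## 1 Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem $LCP(M,q)$ asks for a point of
$$\mathcal F=\{z=(x,s)\ge0:\ s=Mx+q\}$$
at which the gap $g(z)=x^Ts$ vanishes. Let $\mathcal S$ be the set of these solutions. A solution is *maximal* if its support contains that of every other solution. We write $e$ for the vector of ones and $\|\cdot\|$ for the maximum norm.

Throughout, $M$ is monotone: $x^TMx\ge0$ for all $x$. If $\mathcal F$ is nonempty then so is $\mathcal S$, and for any $z^*\in\mathcal S$,
$$\mathcal S=\{z\in\mathcal F:\ (M+M^T)(x-x^*)=0,\ q^T(x-x^*)=0\}; \tag{1}$$
see Adler and Gale [1] and [7, Theorems 3.1.2 and 3.1.7]. If $\mathcal F$ is empty, Farkas' lemma gives a certificate
$$x\ge0,\qquad M^Tx\le0,\qquad q^Tx=-1, \tag{2}$$
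and monotonicity forces $Mx=-M^Tx\ge0$.

Thus $\mathcal S$ is a polyhedron, but the description (1) is available only after the problem has been solved. When $M$ is skew-symmetric, as in linear programming (LP), the gap is linear on $\mathcal F$. The homogeneous and self-dual model of Ye, Todd and Mizuno [21] then delivers a solution or a certificate from a known starting point.

Ye [20] set out to do the same for monotone $M$. His linear model works in one phase if the problem is infeasible or $q^Tx^*=0$. Otherwise it needs a second phase, and if $\mathcal F$ has no positive point, both homogenizing variables tend to zero. His one-phase variant has a parameter that must be small relative to the unknown size of a solution or certificate. Andersen and Ye [4] removed these restrictions with a nonlinear model, and the embedding of O'Donoghue [15] is nonlinear too.

We show that linearity, and even skew-symmetry, can be kept if the model is allowed polynomial size. For all real monotone data, our model (Theorem 1 and Corollary 2) has the following features.

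- It comes from one linear system for each $n$, into which the entries of $M$ and $q$ are copied without any arithmetic.
- Its size is polynomial in $n$. No bit length, condition number or bound on the solution occurs in it.
- It has a known starting point on its central path.
- Every maximal solution gives either a maximal solution of $LCP(M,q)$ or a certificate (2).

Our second result (Theorem 8) is for positive definite $M$. It confines $q$ to the right-hand side of an LP whose size is again polynomial in $n$ alone. This is an existence theorem, and the other coefficients are real numbers depending on $M$. Both results concern what a linear program can express; neither is proposed as a practical method.

To our knowledge, no exact formulations of these sizes were known. Mangasarian [13] solves the LCP by one LP for special classes of matrices. Hempel, Goulart and Lygeros [10] obtain every continuous piecewise affine map from a parametric LP, but its size grows with the number of pieces, which can be $2^n$ here. The formulations of Ben-Tal and Nemirovski [6] are approximate. Encodings of Boolean circuits [5, 18] take the bits of the data as input, and the representation of polynomial-time linear optimization by two LPs in [19] assumes vertices of polynomial encoding length.

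Theorem 1 also transfers any strongly polynomial LP algorithm, such as those announced in [12, 16], to the monotone LCP and to convex quadratic programming. For separable objectives and small integer constraint matrices, a strongly polynomial algorithm is given in [8].

Section 2 shows that an adaptive sequence of feasibility questions can be folded into one linear system. Sections 3 and 4 show that polynomially many such questions, with the original data as coefficients, determine a solution. Section 5 moves $q$ to the right-hand side.

## 2 A skew-symmetric LCP model

Let $a\in R^d$ be a vector of data; unless stated otherwise, it lists the entries of $M$ and $q$. A system of linear equations and inequalities is *elementary* if each coefficient and each constant term is one of the symbols $0,\pm1,\pm a_1,\dots,\pm a_d$.

**Theorem 1.** *In time polynomial in $n$ one can write down an elementary system $E_n$, in $(x,s,\tau,\kappa)$ and auxiliary variables, with the following property. For every real monotone $M$ and every real $q$, the projection of its solution set onto $(x,s,\tau,\kappa)$ is*

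i. *$\{(x,s,1,0):(x,s)\in\mathcal S\}$ if $\mathcal F\ne\emptyset$;*

ii. *$\{(x,Mx,0,1): x\text{ satisfies (2)}\}$ if $\mathcal F=\emptyset$.*

The optimality conditions of $\min\{\frac12x^TQx+c^Tx: Ax\ge b,\ x\ge0\}$, with $Q$ symmetric positive semidefinite, form a monotone LCP whose entries are zeros and signed entries of $(Q,A,b,c)$. Adding $\tau=1$ to the system therefore gives an elementary formulation of the optimal set of every convex quadratic program.

Split the auxiliary variables to write $E_n$ as $Au\ge b$, $u\ge0$, where $u$ begins with $(x,s,\tau,\kappa)$. Put
$$S=\begin{pmatrix}0&A&-b\\-A^T&0&0\\b^T&0&0\end{pmatrix},\qquad v=\begin{pmatrix}y\\u\\t\end{pmatrix},\qquad r=e-Se,$$
and let $m$ be the order of $S$. The construction of [21] gives the skew-symmetric problem
$$(SLCP)\qquad 0\le\begin{pmatrix}v\\\theta\end{pmatrix}\ \perp\ \begin{pmatrix}S&r\\-r^T&0\end{pmatrix}\begin{pmatrix}v\\\theta\end{pmatrix}+\begin{pmatrix}0\\m+1\end{pmatrix}\ge0 .$$

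**Corollary 2.** *Let $M$ be monotone. At $(v,\theta)=(e,1)$, all variables and slacks of (SLCP) equal one. The problem has a maximal solution, and every maximal solution satisfies exactly one of the following:*

i. *$\tau>0$, $\kappa=0$, and $(x,s)/\tau$ is a maximal solution of $LCP(M,q)$;*

ii. *$\tau=0$, $\kappa>0$, and $x/\kappa$ satisfies (2).*

**Proof.** The first claim follows from $r^Te=m$. For each solution $u$ of $E_n$, a small positive multiple of $v=(0,u,1)$ solves (SLCP) with $\theta=0$. The solution set of (SLCP) is convex, so maximal solutions exist and their supports contain those of all these vectors. In particular they have $t>0$, and then $u/t$ solves $E_n$. Now apply Theorem 1. □

To construct $E_n$ we use a *machine*: a deterministic Turing machine that receives $n$ in unary, runs in polynomial time, and never sees $a$. It may write an elementary system and be told whether that system is feasible at $a$. It ends by writing an elementary system, its *output*, in which a fixed initial block of variables is distinguished.

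**Lemma 3.** *For every machine one can construct, in time polynomial in $n$, an elementary system that for every $a$ has the same projection onto the distinguished variables as the machine's output at $a$.*

The constraints below for gates and for products with a bit are standard (cf. [5, 18]). Related closure properties for linear equations are in [3]. What matters here is that each constant that would normally be a big-M is a homogenizing variable.

**Proof.** By padding, assume that there are exactly $T$ questions, and that they and the output have the form $Aw\ge b$ with fixed dimensions. For each entry and each symbol, a *selector* bit says whether that entry is that symbol. The selectors are computed from the earlier answers by Boolean circuits, which can be constructed in polynomial time.

Introduce variables $\sigma_0\ge\sigma_1\ge\dots\ge\sigma_T\ge1$. A bit at level $k$ is a variable that will be forced to equal $0$ or $\sigma_k$. The negation of $\beta$ is $\sigma_k-\beta$. The conjunction $\beta$ of $\beta_1,\beta_2$ is forced by
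$$0\le\beta\le\beta_1,\qquad\beta\le\beta_2,\qquad\beta\ge\beta_1+\beta_2-\sigma_k .$$
A bit $\beta$ is copied to a bit $\beta'$ at level $k+1$ by
$$0\le\beta'\le\beta,\qquad 0\le\sigma_{k+1}-\beta'\le\sigma_k-\beta .$$
For a bit $\beta$ at level $k$ and a variable $\xi$, the constraints
$$|\pi|\le\beta,\qquad|\xi-\pi|\le\sigma_k-\beta \tag{3}$$
say that $|\xi|\le\sigma_k$ and that $\pi$ is $0$ or $\xi$ according to the bit. The product of a selected entry with $\xi$ is therefore $\sum_c c\,\pi_c$, with one variable $\pi_c$ for each symbol $c$. This expression is elementary.

Compute the selectors of question $k+1$ at level $k$, and use them to impose, in new variables,
$$Aw\ge b\alpha,\qquad A^Ty=0,\quad y\ge0,\quad b^Ty\ge\sigma_{k+1}-\alpha,\qquad0\le\alpha\le\sigma_{k+1}. \tag{4}$$
If $\alpha>0$, the question is feasible. If $\alpha<\sigma_{k+1}$, it is infeasible. Hence $\alpha$ is the correct answer, as a bit at level $k+1$. Finally, impose the output system at level $T$, multiplying its constant terms by a variable fixed at one. By induction, every solution reproduces the run of the machine and contains a solution of its output.

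Conversely, let $w$ solve the output, and put $\sigma_T=\max(1,\|w\|)$. Question $k+1$ has a witness: a feasible point, or a Farkas vector with $b^Ty=1$. Going backwards, use $\sigma_{k+1}$ times this witness in (4), set the other vector to zero, and take $\sigma_k$ at least as large as $\sigma_{k+1}$ and the norm of the scaled witness. Giving all bits their true values satisfies every constraint. □

## 3 Computing with feasibility questions

A *name* of a real number $t$ is a square elementary system $Aw=b$ that is nonsingular at $a$ and whose solution has $w_1=t$. Let $H_N(a)$ be the set of numbers having a name of order at most $N$.

A term $t\xi$ in a linear system can be replaced by $w_1$, with new variables $w$ and equations $Aw=b\xi$. Constant terms are treated with $\xi=1$. A machine may therefore ask about, or output, a system whose coefficients have names.

The replacement preserves unique solvability. So each coordinate of the solution of a nonsingular system has a name, of order at most the order of the system plus the sum of the orders of its coefficients. This covers sums, products, quotients and rationals written in binary. Comparisons and linear dependence are feasibility questions, so the machine can also select bases.

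We call a number *named* if the machine holds a name for it of order polynomial in $n$. The operations above can be nested only to bounded depth, and they do not include square roots. The next procedure lets us iterate nevertheless.

**Box search.** Let $P=\{w\in R^p_+:Aw=b\}$ have named coefficients, and let each $t_k$ be a named positive number or $\infty$. Ask whether $P$ has a point $w\le t$. If it does, repeat the following as long as possible: double the bounds and fix one more coordinate at zero, keeping the system feasible.

Let $w$ be a point of the last feasible system. Its unfixed coordinates are positive. Their columns in $A$ are independent, for otherwise we could take a kernel vector $h$ on these coordinates, scaled so that $|h_k|\le w_k$ for all $k$ and $h_k=-w_k$ for some unfixed $k$. Then $w+h\le2w$ would allow another step.

So $w$ is a vertex of $P$, and $w\le2^pt$. It is named by a square subsystem of $Aw=b$, *which does not involve $t$*. The same argument shows that for every $w\in P$ there is a vertex below $2^pw$.

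More generally, a *box search with loss $\Delta$* for a finite set $\mathcal V\subset R^p_+$ either returns a named $v\in\mathcal V$ with $v\le\Delta t$, or correctly reports that no $v\in\mathcal V$ has $v\le t$.

Our iteration bounds rest on three notions.

- Positive numbers $t_1,\dots,t_m$ are *separated* if any two of their $2^m$ subset products differ by a factor of at least $2$.
- They form a *chain* if $t_1\ge2$ and $t_{i+1}\ge t_i^2$. A chain is separated, since $t_{i+1}\ge2t_1\cdots t_i$.
- A number $t>0$ is *tame* if $t^2$ is within a factor $2^N$ of a member of $H_N(a)$.

Here $d$ and $N$ are polynomial in $n$. Products and quotients of boundedly many tame numbers are tame for a larger such $N$. We enlarge $N$ in this way only a bounded number of times.

**Lemma 4.**

i. *A separated family in $H_N(a)$ has $O(d\log(dN+2))$ members.*

ii. *A chain of tame numbers has length at most $K=O(d\log(dN+2))$, whatever the value of $a$.*

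A bound of type (i) for minors is used in [16], as described in [12, Section 4.2]. An additive predecessor of (ii) is Goemans' lemma in [17].

**Proof.** By Cramer's rule, $t_i=f_i(a)/g_i(a)$, where $f_i,g_i$ are integer polynomials of degree at most $N$ whose coefficients have absolute sum at most $N!\le2^{N^2}$. For $I\subset\{1,\dots,m\}$ let
$$F_I=\prod_{i\in I}f_i\prod_{i\notin I}g_i .$$
The sum of any subfamily of the $F_I$ is specified by at most $(mN+1)^d$ integer coefficients, each of absolute value at most $2^{m(N^2+1)}$. There are $2^{2^m}$ subfamilies. So two of them have the same sum if
$$2^m>(mN+1)^d\,(mN^2+m+2).$$
Evaluating at $a$ and dividing by $\prod_i g_i(a)$ would give two different sets of subset products with equal sums. This is impossible, because each subset product exceeds the sum of all smaller ones. This proves (i).

For (ii), multiply by powers of two to get $h_i\in H_{O(N)}(a)$ with $t_i^2\le h_i\le2t_i^2$. Then $h_{i+2}\ge t_i^8\ge h_i^2$, so $h_1,h_3,\dots$ is a chain, and (i) applies. □

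The next lemma optimizes with weights that are square roots, although those weights can never appear in a question.

**Lemma 5.** *Let $\mathcal V\subset R^p_+$ be finite and nonempty, with tame nonzero coordinates and a box search of loss $\Delta=2^p$, where $p=O(n)$. Let $\phi(v)=\max_k\omega_kv_k$, where each $\omega_k$ is zero or tame and $\omega_k^2$ is named. A machine can find $v\in\mathcal V$ with*
$$\phi(v)\le2\Delta\phi^*,\qquad \phi^*=\min_{\mathcal V}\phi,$$
*using a number of box searches polynomial in $p$ and $K$.*

**Proof.** Coordinates of weight zero are never bounded. For each other $k$, keep numbers $\bar r_k\ge r_k$, initially infinite. Search with the bounds
$$t_k=\frac{r_k^2}{2\Delta\bar r_k},$$
where $t_k=\infty$ while $r_k=\infty$.

Suppose the search returns $v$. Stop if $\phi(v)=0$. Otherwise choose $k$ with $\omega_kv_k=\phi(v)$ and set $r_k:=v_k$. Also set $\bar r_k:=v_k$ if $\bar r_k$ was infinite. Call this a success at $k$.

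Suppose the search fails. Choose $k$ minimizing $\omega_kt_k$, so that $\phi^*>\omega_kt_k$. If $\bar r_k=r_k$, return the vector that set $r_k$; its value is $\omega_kr_k=2\Delta\omega_kt_k<2\Delta\phi^*$. Otherwise set $\bar r_k:=r_k$. Call this a failure at $k$. All comparisons are made between squares.

Each success at $k$ after the first replaces $\rho=\bar r_k/r_k\ge1$ by at least $2\rho^2$. By Lemma 4, at most $K+1$ successes at $k$ occur without a failure at $k$.

At a failure at $k$, the number $\theta=\phi^*/\omega_k$ satisfies $t_k<\theta\le r_k$. If the procedure continues, $X=\bar r_k/(2\Delta\theta)$ is replaced by a number $X'$ with
$$X'^2<X,\qquad \frac1{2\Delta}\le X'\le \frac X2 .$$
The values $X\ge2$, read backwards, form a chain. So there are at most $K+p+3$ failures at $k$. □

## 4 The search algorithm

Assume $\mathcal F\ne\emptyset$. For $j\in\{1,\dots,2n\}$, let $j'$ be the complementary index, and put $\langle y,z\rangle=\sum_jy_{j'}z_j$. Then
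$$\langle y,z\rangle+g(z-y)=g(y)+g(z), \tag{5}$$
and $g\ge0$ on $W=\{(\xi,M\xi):\xi\in R^n\}$.

Let $Z$ be the set of $j$ such that $z_j$ vanishes on $\mathcal F$. The machine can find $Z$, since $j\in Z$ exactly when the system $s=Mx+q\tau$, $(z,\tau)\ge0$, $z_j=1$ is infeasible. Let $J=\{j: j\notin Z,\ j'\notin Z\}$. Only pairs in $J$ contribute to the gap on $\mathcal F$. Put
$$\epsilon=\frac1{32\,n\,16^n}.$$

The next lemma turns a vertex into a box around $\mathcal S$ whose complementary sides have small products. In this section we use it with $\hat y=y$. The approximate form is needed in Section 5.

**Lemma 6.** *There is $\delta=2^{-O(n)}$, with $\delta\le1/2$, for which the following holds. Let $y$ be a vertex of $\mathcal F$ with $g(y)>0$, and let $\hat y$ be named, with $|y_j-\hat y_j|\le\delta\hat y_j$ for all $j$. Using only $M$, $Z$ and $\hat y$, a machine can name the squares of numbers $u_j=u_j(\hat y)>0$, $j\in J$, such that*

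i. *$2z_j\le u_j$ for every $z\in\mathcal S$;*

ii. *$u_ju_{j'}\le\epsilon\,g(\hat y)$;*

iii. *$u_j$ is tame with respect to $(M,q)$.*

The proof begins with coordinatewise maxima over a relaxed level set of the gap, in the spirit of the max central path of [2].

**Proof.** *A rough box.* Symmetric elimination in $(M+M^T)/2$ gives
$$g(w)=\sum_kd_k\,h_k(w)^2\qquad(w\in W),$$
with at most $n$ linear forms $h_k$ and numbers $d_k>0$. These are named, since each Schur complement can be computed directly from $M$.

For any $y\ge0$ with $g(y)>0$, let $D(y)$ be the set of $(z,\tau)$ such that
$$z\ge0,\quad0\le\tau\le1,\quad z-\tau y\in W,\quad\langle y,z\rangle\le g(y),\quad d_kh_k(z-\tau y)^2\le g(y)\ \text{ for all }k.$$
Let $U_j(y)$ be the supremum of $z_j$ on $D(y)$.

Suppose $y\in\mathcal F$. By (5), $D(y)$ contains $(z,1)$ for each $z\in\mathcal S$. It also contains $(y,1)/2$, and a small multiple of $(z,1)$ for each $z\in\mathcal F$. In particular $U_j(y)>0$ for $j\in J$.

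If $(z,\tau)\in D(y)$, then $\bar z=z+(1-\tau)y$ lies in $\mathcal F$, satisfies $\bar z\ge z$, and has
$$g(\bar z)=\langle y,\bar z\rangle+g(z-\tau y)-g(y)\le(n+2)g(y).$$
Applying (5) to two such points gives
$$U_j(y)\,U_{j'}(y)\le6n\,g(y)\qquad(j\in J). \tag{6}$$

These suprema are stable. If $y/2\le\tilde y\le2y$ and $(z,\tau)\in D(y)$, then
$$\tfrac1{12}(z-\tau y+2\tau\tilde y,\ 2\tau)\in D(\tilde y).$$
Indeed, $g(y)\le4g(\tilde y)$ and $\langle\tilde y,z+2\tilde y\rangle\le2g(y)+4g(\tilde y)\le12g(\tilde y)$. Since the first component is at least $z/12$, the numbers $U_j(\hat y)$ and $U_j(y)$ differ by a factor of at most $12$.

By homogeneity, $1/U_j(y)$ is the infimum of
$$\max\Big\{\tau,\ \alpha/g(y),\ \max_k\sqrt{d_k/g(y)}\;h_k^\pm\Big\}$$
over the polyhedron of $(z,\tau,\alpha,h^+,h^-)\ge0$ satisfying
$$z-\tau y\in W,\qquad\alpha=\langle y,z\rangle,\qquad h^+_k-h^-_k=h_k(z-\tau y),\qquad z_j=1 .$$
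The minimum over its vertices is within a factor $2^{4n+2}$ of this infimum. Thus $U_j(y)$ is tame when $y$ is a vertex of $\mathcal F$.

Apply Lemma 5 to the vertices of the corresponding polyhedron for $\hat y$; in this application, tameness refers to the data in which $M$ and $\hat y$ are named. We obtain numbers $r_j$, with named squares, such that
$$U_j(y)\le r_j\le2^{O(n)}U_j(y).$$
By (6), there is a fixed $\Gamma=2^{O(n)}$ for which all $\gamma_j=r_jr_{j'}/(\Gamma g(\hat y))$ lie in $(0,1]$.

*Shrinking the box.* Use the coordinates $\zeta=(z_j/r_j)_{j\in J}$, and let
$$G(\zeta)=\tfrac12\sum_{j\in J}\gamma_j\zeta_j\zeta_{j'} .$$
Let $\mathcal W$ be the image of $\{w\in W:w_Z=0\}$ in these coordinates, and let $\zeta^0\in[0,2]^J$ be the image of $y$. Let $\Pi$ be the Euclidean projection onto $\zeta^0+\mathcal W$. Since $G\ge0$ on $\mathcal W$, the quadratic function $G\circ\Pi$ is convex. The image of any solution lies in $[0,1]^J$, is fixed by $\Pi$, and has $G=0$.

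Choose a named matrix $B$ whose columns form a basis of $\{w_J:w\in W,\ w_Z=0\}$, and let $R=\mathrm{diag}(r)$. The linear part of $\Pi$ is
$$R^{-1}B(B^TR^{-2}B)^{-1}B^TR^{-1},$$
or zero if the basis is empty. Its entries, the $\gamma_j$, and the $\hat y_j/r_j$ are bounded by a constant. They have known signs and named squares, so bisection gives any polynomial number of their binary digits. Also $\hat y_j/r_j=\zeta^0_j+O(\delta)$.

Fix a rational $\eta=2^{-O(n)}$ with $\eta\le\epsilon/(76n\Gamma)$, and take $\delta$ smaller than $\eta$ by a sufficiently large polynomial factor. The machine can then write a rational affine map $\tilde\Pi$ and a rational convex quadratic $\tilde G$ that differ from $\Pi$ and $G\circ\Pi$ by at most $\eta$ on the cube. Convexity is retained after rounding by adding a small multiple of $\zeta^T\zeta$. The set
$$\mathcal T=\{\zeta\in[0,1]^J:\ \|\zeta-\tilde\Pi\zeta\|\le\eta,\ \tilde G(\zeta)\le\eta\}$$
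contains the image of $\mathcal S$. Its points satisfy $\|\zeta-\Pi\zeta\|\le2\eta$ and $G(\Pi\zeta)\le2\eta$.

For $\zeta,\bar\zeta\in\mathcal T$,
$$\sum_j\gamma_j(\Pi\zeta)_j(\Pi\bar\zeta)_{j'}=G(\Pi\zeta)+G(\Pi\bar\zeta)-G(\Pi\zeta-\Pi\bar\zeta)\le4\eta .$$
Removing $\Pi$ changes each term on the left by at most $5\eta$ and makes it nonnegative. Hence the numbers $m_j=\max_{\mathcal T}\zeta_j$ satisfy $\gamma_jm_jm_{j'}\le14n\eta$.

Rational convex quadratic programs can be solved exactly in polynomial time [11]. So bisection finds rationals $\theta_j\in[m_j+\eta,m_j+2\eta]$, and these satisfy $\gamma_j\theta_j\theta_{j'}\le19n\eta$. Put $u_j=2\theta_jr_j$. Then (i) and (ii) hold. Finally $u_j$ is within a factor $2^{O(n)}$ of $U_j(y)$, which gives (iii). □

We now describe the algorithm. It works on a finite set $\mathcal V\subset R_+^{2n}$ having a box search of loss $\Delta=4^n$. It keeps a current box $u$ and an earlier box $\bar u\ge u$, and predicts that each side will shrink again by about the factor by which it has already shrunk. It stops as soon as Step 0 or Step 1 produces a vector with $g(v)=0$.

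**Step 0.** Find any $v\in\mathcal V$, and set $u:=\bar u:=u(v)$.

**Step 1.** Apply Lemma 5 to
$$\phi(v)=\max_{j\in J}\frac{v_j}{2u_j^2/\bar u_j},$$
and let $v$ be the result.

**Step 2.** If $\phi(v)>2\Delta$, *reset* $\bar u:=u$. Otherwise *update* $u:=\min(u,u(v))$ componentwise. Return to Step 1.

**Lemma 7.** *Suppose that the members of $\mathcal V$ vanish on $Z$ and have tame nonzero coordinates, and that some $z^*\in\mathcal V$ has $g(z^*)=0$. Suppose that whenever $g(v)>0$, the numbers $u_j(v)$, $j\in J$, are tame, have named squares, and satisfy*
$$z_j^*\le u_j(v),\qquad u_j(v)u_{j'}(v)\le\epsilon g(v).$$
*Then the algorithm stops within $T_0$ box searches on $\mathcal V$, where $T_0$ is a fixed polynomial in $n$ and $K$.*

**Proof.** Every coordinate of $u$ or $\bar u$ is a coordinate of some $u(v)$. So the orders of names and the parameter of tameness do not grow during the run.

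At an update, $v_j\le4\Delta u_j^2/\bar u_j$ for $j\in J$. Hence, for some pair $j,j'$,
$$g(v)\le16n\Delta^2\,\frac{(u_ju_{j'})^2}{\bar u_j\bar u_{j'}} .$$
The new product $u_ju_{j'}$ is at most $\epsilon g(v)$. Thus $\rho=\bar u_j\bar u_{j'}/(u_ju_{j'})\ge1$ is replaced by at least $2\rho^2$. None of these ratios decreases between resets. By Lemma 4, there are at most $nK$ consecutive updates.

At a reset, Lemma 5 gives $\phi(z^*)>1$. So for some $j$ we have $z^*_j>0$ and
$$\frac{\bar u_j}{z_j^*}>2\Big(\frac{u_j}{z_j^*}\Big)^2\ge2 .$$
The ratio $\bar u_j/z^*_j$ never increases, and at this reset it falls below its square root. Its values at the resets charged to $j$, read backwards, form a chain. There are therefore at most $2nK$ resets. Lemma 5 bounds the number of searches in each iteration. □

**Proof of Theorem 1.** The machine first asks whether $\mathcal F$ is empty. If so, it outputs the system in (ii).

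Otherwise it runs the algorithm on the vertices of $\mathcal F$. Some vertex is a solution, since the face on which the zero coordinates of a solution vanish contains a vertex. By Lemmas 6 and 7, the machine names a solution $z^*$ in polynomial time. It then outputs (1), together with $\tau=1$ and $\kappa=0$.

Add a clock so that the time bound holds for arbitrary answers, and apply Lemma 3. □

## 5 A model with $q$ on the right-hand side

In $E_n$, the entries of $q$ multiply variables. A pure feasibility system cannot avoid this, because the graph of the solution map is not convex: for $n=1$ and $M=1$ the map is $x=\max(0,-q)$. With an objective function it can be avoided.

**Theorem 8.** *Let $M$ be a real matrix, not necessarily symmetric, with $x^TMx>0$ for all $x\ne0$. There are real $A,B,c$, whose dimensions are bounded by a polynomial in $n$ independent of $M$, such that for every $q\in R^n$:*

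i. *the problem $\min\{c^Tw:Aw\ge Bq\}$ has an optimal solution;*

ii. *the first $2n$ coordinates of every optimal solution form the unique solution $z^*(q)$ of $LCP(M,q)$.*

For example, Euclidean projection onto any simplicial cone in $R^n$ is given by one LP of polynomial size, however ill-conditioned the cone.

Fix such an $M$. For every $q$ the set $\mathcal F$ has a positive point [7], so $Z=\emptyset$. We use the error bound of Mathias and Pang [14]: there is $C=C(M)$ such that, for all $x$ and $q$,
$$\|(x,Mx+q)-z^*(q)\|\le C\,\|\min(x,Mx+q)\| . \tag{7}$$
Let $\mathcal L$ be the finite set of nonzero linear forms in $q$ that occur as coordinates of basic solutions of $s-Mx=q$. Call $q$ *generic* if none of them vanishes.

**Lemma 9.** *There are a real vector $a$ and a binary advice string, depending only on $M$, with which a machine finds the support of $z^*(q)$ for every generic $q$. Its questions are elementary in $a$, except that constant terms may also be $\pm q_i$. The lengths and the running time are bounded by a polynomial in $n$ independent of $M$.*

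The algorithm of Section 4 multiplies quantities that depend on $q$. We run it instead on named copies of these quantities, and show afterwards that the copies fit another right-hand side $\hat q$.

**Proof.** *A set of multipliers.* Let $\mathcal C$ consist of the absolute values of all nonzero coefficients obtained by expanding a form of $\mathcal L$ in a basis chosen from $\mathcal L$. Then $\mathcal C\subset H_N(M)$ for a polynomial $N$. Put $\eta=\delta/n$, $h=\lceil4/\eta\rceil$ and $T=4n(T_0+2)$, where $T_0$ is the bound of Lemma 7 for $d=n^2+n$. Logarithms are to base two.

Choose a maximal separated family in $\mathcal C$. It has polynomial size by Lemma 4. By maximality, each $\log c$, $c\in\mathcal C$, is within $1$ of a $\{0,\pm1\}$-combination of its logarithms. Let $\chi\in R^m$ list these logarithms and the number $1/h$. There is then an integer $B_0\ge2nh$ of polynomial length with the following property: each $\log(c/\xi)$, for $c\in\mathcal C$ and $\eta/2\le\xi\le2$, is within $1/h$ of $b^T\chi$ for some integer vector $b$ with $\|b\|_1\le B_0$.

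With $Q=2^{T+3}B_0$, decompose as in Frank and Tardos [9]:
$$\chi=\sum_i\lambda_iv^i,\qquad\lambda_i>0,\qquad1\le\|v^i\|\le Q^m,\qquad\lambda_{i+1}\|v^{i+1}\|\le\lambda_i/Q,$$
using at most $m$ integer vectors $v^i$. To obtain this, Dirichlet's theorem gives an integer $1\le k\le Q^m$ and an integer vector $v^1$ within $1/Q$ of $k\chi/\|\chi\|$. Take $\lambda_1=\|\chi\|/k$ and repeat with $\chi-\lambda_1v^1$, which has smaller support.

For $0\le t\le T$ define
$$\Lambda_t=\Big\{2^{\sum_ik_i\lambda_i}:\ k_i\text{ integer},\ |k_i|\le2^{T-t}B_0\|v^i\|\Big\}.$$
These sets have four properties.

- Quotients of members of $\Lambda_{t+1}$ lie in $\Lambda_t$.
- By the choice of $Q$, each $\Lambda_t$ is ordered lexicographically by its digits $k_i$. Binary search in it therefore takes polynomial time.
- $\Lambda_T$ contains $1$, $2$ and $4^n$.
- For each $c\in\mathcal C$, the numbers $c/\gamma$, $\gamma\in\Lambda_T$, meet every closed subinterval of $[0,2]$ of length $\eta$.

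Call $2^{\sum k_i\lambda_i}$ a *monomial* if the $k_i$ are dyadic rationals of polynomial length. Let $a$ consist of the entries of $M$ and the numbers $2^{\lambda_i2^k}$, for a sufficiently large polynomial range of positive and negative integers $k$. Monomials are then named. The advice gives the digit bounds and the digits of the number $2$.

*Copies.* The machine keeps pairs $(X_l,\hat X_l)$ of positive numbers, $l=1,\dots,t$. The $X_l$ are determined jointly by linear equations with named coefficients and with $q$ on the right-hand side. The copies $\hat X_l$ are monomials, and
$$\mathrm{sign}(X_l-\gamma X_k)=\mathrm{sign}(\hat X_l-\gamma\hat X_k)\qquad(k,l\le t,\ \gamma\in\Lambda_t). \tag{8}$$
The first pair has $\hat X_1=1$. Later pairs are added by the usual back-and-forth method for dense orders.

Given a new $X$, locate it by binary search among the numbers $\gamma X_l$, $\gamma\in\Lambda_{t+1}$. By (8), the numbers $\gamma\hat X_l$ are in the same order. If $X$ equals some $\gamma X_l$, take $\hat X=\gamma\hat X_l$. Otherwise take the geometric mean of the copies of its two neighbours, or twice the largest, or half the smallest. Given a new monomial $\hat X$, find $X$ in the same way, but use the arithmetic mean, which is linear in $q$. In both cases (8) holds for $t+1$.

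Run the algorithm of Section 4 on the copies. The finite bounds requested by Lemma 5 in Step 1 have the form $r^2/(2\Delta\bar r)$, so they are monomials. To perform a box search, enter these bounds as new copies and search $\mathcal F$ with their partners. If a vertex $y$ is found, enter its positive coordinates and return the vector $\hat y$ of their copies, with the same zeros. Each entry lengthens the digits by only a bounded number of bits beyond those of earlier entries and of $\Lambda_0$.

The vector $\hat y=(\hat x,\hat s)$ is a vertex for the right-hand side $\hat s-M\hat x$, so the procedure of Lemma 6 is well defined on it. That procedure does not use $q$ and enters no pairs.

*Termination.* Follow the run until it stops or has made $T_0+1$ box searches. For the analysis only, enter the positive coordinates of $z^*(q)$, obtaining $\hat z^*$. Next choose a basis $f_1,\dots,f_n$ from $\mathcal L$ maximizing
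$$|\det(f_1,\dots,f_n)|\Big/\prod_i|f_i(q)| .$$
By exchange, every $f=\sum_ic_if_i$ in $\mathcal L$ has $|c_if_i(q)|\le|f(q)|$ for all $i$. Enter the numbers $|f_i(q)|$; there are now at most $T$ pairs. Define $\hat q$ by letting $f_i(\hat q)$ be the copy of $|f_i(q)|$, with the sign of $f_i(q)$.

Consider an entered vertex coordinate $X=f(q)$. By (8), the numbers $|c_if_i(q)|/X\le1$ and $|c_if_i(\hat q)|/\hat X$ compare in the same way with every $|c_i|/\gamma$, $\gamma\in\Lambda_T$. So they differ by at most $\eta$. Summing with signs gives
$$|f(\hat q)/\hat X-1|\le n\eta=\delta .$$
Thus each returned $\hat y$ approximates a vertex for $(M,\hat q)$ as Lemma 6 requires. Likewise $\hat z^*$ approximates a complementary vertex, and so $\hat z^*\le2z^*(\hat q)$.

Let $\mathcal V$ consist of the returned vectors and $\hat z^*$. By (8), every answer given was a correct box search answer for $\mathcal V$. By Lemma 6, the hypotheses of Lemma 7 hold with tameness taken with respect to $(M,\hat q)$. The resulting bound $T_0$ does not depend on the long vector $a$. Hence the run has stopped at some $\hat y$ with $g(\hat y)=0$, and the corresponding vertex is $z^*(q)$. □

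It remains to turn this machine into an LP. A *staged program* is a sequence of blocks. Each block introduces new variables and constraints that are homogeneous and linear in $q$ and the variables so far. It also has a linear objective in the new variables, nonnegative under the constraints. A *run* optimizes the blocks in order, keeping earlier values fixed. We require that every partial run can be continued. Norms, and maxima of zero and finitely many linear expressions, are examples of blocks.

**Lemma 10.** *For every $\epsilon'>0$ there is a staged program all of whose runs produce a vector $l$ with*
$$0\le l\le z^*(q),\qquad\|z^*(q)-l\|\le\epsilon'\|q\| .$$
*Its size is bounded by a polynomial in $n$ independent of $M$ and $\epsilon'$.*

**Proof.** Clock and pad the machine of Lemma 9. Let its last question be $s=Mx+q$, with the coordinates outside the computed support fixed at zero. There are finitely many possible questions $Aw\ge b+Eq$. The violation of each,
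$$\min\{\nu\ge0:\ Aw+\nu e\ge b+Eq\text{ for some }w\},$$
is piecewise affine in $q$. Let $\mathcal H$ consist of $\mathcal L$ and all nonconstant pieces of these functions.

There are vectors $p^0,\dots,p^n$, of norm at most $\min(1,\epsilon'/2C)$, such that for every $q$ some $q+p^r$ is a zero of no member of $\mathcal H$. Indeed, for each tuple $f_0,\dots,f_n$ from $\mathcal H$, fix a nontrivial dependence $(\alpha_r)$ among the linear parts. If $f_r(q+p^r)=0$ for all $r$, then $\sum_r\alpha_rf_r(p^r)=0$. It suffices to avoid these finitely many hyperplanes.

By compactness there is $\Omega\ge2$ with the following property. Whenever $\|q\|=1$, some $q+p^r$ is generic, and at this point every question either has a solution of norm at most $\Omega$ or has violation at least $1/\Omega$.

The program first computes $\sigma=\|q\|$. For each $r$ it then simulates the machine at $q/\sigma+p^r$, with all quantities multiplied by $\sigma$. It uses the gates of Lemma 3 at the single level $\sigma$, and replaces (3) by
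$$|\pi|\le\Omega\beta,\qquad|\xi-\pi|\le\Omega(\sigma-\beta).$$
A question is a block that minimizes $\nu\ge0$ subject to $\|w\|\le\Omega\sigma$ and the selected system
$$Aw+\nu e\ge b\sigma+E(q+\sigma p^r).$$
The next block computes the answer as $\max(0,\sigma-\Omega\nu)$.

All bit variables stay in $[0,\sigma]$, and the blocks are feasible even when these variables are fractional. If $q\ne0$, then for at least one $r$ all bits are exact, and the last block gives the solution $x^r$ for $q+\sigma p^r$. If $q=0$, every $x^r$ is zero.

Finally let $l$ be the componentwise maximum of $0$ and the vectors
$$(x^r,Mx^r+q)-C\,\|\min(x^r,Mx^r+q)\|\,e\qquad(r=0,\dots,n).$$
By (7), $l\le z^*(q)$, whatever the inexact simulations produce. An exact simulation has residual at most $\sigma\|p^r\|$. Hence $\|z^*(q)-l\|\le2C\sigma\|p^r\|\le\epsilon'\|q\|$. □

**Proof of Theorem 8.** Write $z^*=z^*(q)$. We first construct a staged program all of whose runs produce $z^*$. It keeps a vector $l$ with $0\le l\le z^*$, initially zero, and has $n+1$ rounds.

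A round begins with the block
$$\text{minimize } t\quad\text{subject to}\quad z\in\mathcal F,\quad z\le2l+te,\quad t\ge0 .$$
Since $z^*$ is a candidate, $t\le\max(0,\max_j(z_j^*-2l_j))$. Since $l$ is complementary, $\|\min(x,s)\|\le t$. By (7), the vector $l'=\max(0,z-Cte)$ satisfies $l'\le z^*$ and $\|z^*-l'\|\le2Ct$.

The vector $z^*-l'$ is nonnegative and complementary. It is therefore the solution for
$$q'=q+Ml'_x-l'_s,$$
and $\|q'\|\le C't$ for some $C'=C'(M)$. Apply Lemma 10 to $q'$ with $\epsilon'=1/(2C')$, obtaining $l''$. End the round by setting $l:=\max(l,l'+l'')$. Then $l\le z^*$ and $\|z^*-l\|\le t/2$.

If $t>0$, some $j$ had $z^*_j-2l_j\ge t$ before the round. Afterwards $l_j\ge z^*_j-t/2\ge z_j^*/2$, and this persists. As $z^*$ has at most $n$ positive coordinates, some round has $t=0$. In that round and all later ones, $z=z^*$.

Now take all constraints together as $Aw\ge Bq$, placing the last vector $z$ first. Let $c_1,c_2,\dots$ be the objectives of the blocks. A feasible point that minimizes them lexicographically is a run: otherwise we could improve its first non-optimal block and continue to a complete run.

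As $q$ and the feasible point vary, only finitely many cones of feasible directions occur. Fix finite generating sets for them. Choose $\theta>0$ so small that, on every generator, $c=\sum_k\theta^kc_k$ has the sign of the first $c_k$ that does not vanish there.

If a feasible point is not lexicographically minimal, some generator of its cone is lexicographically negative, so the point does not minimize $c$. Hence every minimizer of $c$ is a run. A minimizer exists because the LP is feasible and its objective is nonnegative. □

## References

[1] I. Adler and D. Gale, "On the solutions of the positive semi-definite complementarity problem," Technical Report ORC 75-12, University of California (Berkeley, CA, 1975).

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh, "Interior point methods are not worse than simplex," *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science* (2022).

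[3] E. Allender, R. Beals, and M. Ogihara, "The complexity of matrix rank and feasible systems of linear equations," *Computational Complexity* **8** (1999) 99-126.

[4] E. D. Andersen and Y. Ye, "On a homogeneous algorithm for the monotone complementarity problem," *Mathematical Programming* **84** (1999) 375-399.

[5] D. Avis, D. Bremner, H. R. Tiwary, and O. Watanabe, "Polynomial size linear programs for problems in P," *Discrete Applied Mathematics* **265** (2019) 22-39.

[6] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Mathematics of Operations Research* **26** (2001) 193-205.

[7] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press (1992).

[8] B. Cui, H. Li, and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming," arXiv:2610.07465 (2026).

[9] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica* **7** (1987) 49-65.

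[10] A. B. Hempel, P. J. Goulart, and J. Lygeros, "Inverse parametric optimization with an application to hybrid system control," *IEEE Transactions on Automatic Control* **60** (2015) 1064-1069.

[11] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Computational Mathematics and Mathematical Physics* **20**(5) (1980) 223-228.

[12] Y. Li, J. Tang, and C. Fang, "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations," arXiv:2612.15390 (2026).

[13] O. L. Mangasarian, "Linear complementarity problems solvable by a single linear program," *Mathematical Programming* **10** (1976) 263-270.

[14] R. Mathias and J.-S. Pang, "Error bounds for the linear complementarity problem with a P-matrix," *Linear Algebra and its Applications* **132** (1990) 123-136.

[15] B. O'Donoghue, "Operator splitting for a homogeneous embedding of the linear complementarity problem," *SIAM Journal on Optimization* **31** (2021) 1999-2023.

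[16] OpenAI, "Strongly polynomial linear programming," preprint, github.com/openai/math (November 2026).

[17] T. Radzik, "Fractional combinatorial optimization," in *Handbook of Combinatorial Optimization*, Kluwer (1998).

[18] L. G. Valiant, "Reducibility by algebraic projections," *L'Enseignement Mathématique* **28** (1982) 253-268.

[19] "Virtual extended formulations from efficient optimization," arXiv:2612.21167 (2026).

[20] Y. Ye, "On homogeneous and self-dual algorithms for LCP," *Mathematical Programming* **76** (1997) 211-221.

[21] Y. Ye, M. J. Todd, and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," *Mathematics of Operations Research* **19** (1994) 53-67.
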